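# Beyond Route-by-Route Analysis: A Tangent-Line Proof of the Finite-Grid Bounds for QAR

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization with Amplified Routing (QAR) trains a low-bit model by random one-cell jumps on a finite grid. The main theorem of Xu, Li, Ma and Cui (2026) bounds its average feasible gradient for the gradient and sign routes and for every power amplifier. Their proof combines a moment lemma for the amplifier with a separate one-step proposition for each route. We give a single short proof with the same constants. Each route supplies a slope of a convex function, so one tangent-line inequality yields both bounds, including their grid floors. The amplifier scores enter only through their mean and their order. The argument also reproves the baseline stochastic theorem of Xu et al., with smaller noise terms and no analysis of sign errors.

## 1 Introduction

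Low-bit weights make large models cheaper to store and serve. To obtain this saving during training as well, one can update the quantized weights directly. For a smooth loss $f$ and a finite grid $\mathcal Q$, the problem is then

$$
\min_{\mathbf q\in\mathcal Q} f(\mathbf q).
$$

QAR (Xu et al., 2026) moves each coordinate to a neighboring grid point with a probability set by two choices. A *route* supplies the update signal, and an *amplifier* favors the coordinates where that signal is strong.

The stepsize controls how often a jump occurs, but the length of a jump is fixed. The curvature cost is therefore linear in the stepsize, like the first-order gain. It also depends on the route and the amplifier. A convergence proof must replace this variable cost by a constant that depends only on the grid and the smoothness of $f$.

**Existing Proofs.** Ashbrock and Powell (2020) derive the one-step descent estimate for unamplified jumps on an unbounded lattice. Xu et al. (2026, Theorem 4) treat finite grids and power amplifiers, and theirs is the only proof of that theorem we know. It uses three auxiliary results. Their Lemma 7 obtains two moment comparisons from Chebyshev's sum inequality, after setting aside the degenerate cases. Their Proposition 8 treats the gradient route by completing a square. Their Proposition 9 treats the sign route by counting the active coordinates of each group and computing their scores in three cases. Each proposition is then summed over time. Their stochastic Theorem 10 needs two further arguments, both organized around sign errors and grid boundaries.

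**Contribution.** First, we prove Theorem 4 of Xu et al. at full strength by one argument for both routes and all exponents. We keep the usual outline of descent followed by telescoping. The simplification is to bound each coordinate's net gain by a tangent line before summing. For the gradient route, this is the completed square of Xu et al. In tangent-line form it covers the sign route too, so the separate proposition and its counting disappear. A one-line threshold identity, with no degenerate cases, replaces the moment lemma. The proof cites no outside result.

Second, gradient noise enters the same proof as an increase in the cost of a jump. One substitution gives all three bounds of their Theorem 10, with smaller noise terms.

## 2 Preliminaries

We use the setting of Xu et al. (2026). The coordinates $1,\dots,d$ are partitioned into groups $G$, with a common spacing $s_i=s_G>0$ for $i\in G$. Each $\mathcal K_i$ is a nonempty finite interval of integers, and

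$$
\mathcal Q=\{\mathbf q: q_i=s_ik_i,\ k_i\in\mathcal K_i\},\qquad f^*_{\mathcal Q}=\min_{\mathbf q\in\mathcal Q}f(\mathbf q).
$$

Write $\mathbf g=\nabla f(\mathbf q)$ and set $\operatorname{sign}(0)=0$. The feasible gradient is

$$
\big(\mathbf g_{\mathcal Q}(\mathbf q)\big)_i=g_i\,\mathbf 1\{k_i-\operatorname{sign}(g_i)\in\mathcal K_i\}.
$$

**Assumption 1 (Smoothness).** *For some $L_1,\dots,L_d\ge0$, the differentiable function $f:\mathbb R^d\to\mathbb R$ satisfies*

$$
f(\mathbf y)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle+\frac12\sum_iL_i(y_i-x_i)^2\qquad\text{for all }\mathbf x,\mathbf y.
$$

Put $L_G=\max_{i\in G}L_i$. Given a route $\mathbf u\in\mathbb R^d$ at $\mathbf q$ and an exponent $\gamma\ge0$, define the mask, magnitude and score of $i\in G$ by

$$
M_i=\mathbf 1\{k_i-\operatorname{sign}(u_i)\in\mathcal K_i\},\qquad a_i=M_i|u_i|,\qquad b_i=\frac{|G|\,a_i^\gamma}{\sum_{j\in G}a_j^\gamma}.
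$$

Here $b_i=1$ if $\gamma=0$ or if all magnitudes in $G$ vanish. One step of QAR-$\gamma$ with stepsize $\eta>0$ is

$$
q_i^+=q_i-s_i\operatorname{sign}(u_i)J_i,\qquad J_i\sim\operatorname{Bernoulli}\big(\min\{\eta a_ib_i/s_i,\,1\}\big). \tag{1}
$$

Only coordinates with $a_i>0$ can jump, so $\mathbf q^+\in\mathcal Q$. A run $\mathbf q_0,\dots,\mathbf q_T$ is *uncapped* if, almost surely,

$$
\eta\,a_{t,i}b_{t,i}\le s_i\qquad\text{for all }t<T\text{ and all }i. \tag{2}
$$

We need only the following properties of the scores, which can be read off their definition. For $i,j\in G$,

$$
b_i\ge0,\qquad \sum_{\ell\in G}b_\ell=|G|,\qquad b_i<b_j\ \Longrightarrow\ a_i<a_j. \tag{3}
$$

## 3 Tangent Lines and Endpoint Descent

### 3.1 The Net Gain of a Jump

Consider a coordinate with feasible-gradient magnitude $h$, spacing $s$ and smoothness constant $L$. Its jump contributes $s(h-c)$ to the guaranteed decrease of $f$, where $c=Ls/2$. The jump has probability $\eta ab/s$, so its expected contribution is $\eta b\cdot a(h-c)$.

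For the gradient route, $a=h$, and we set $r=2$. For the sign route, $a=\operatorname{sign}(h)$, and we set $r=1$. In either case $a$ is the slope at $h$ of a supporting line of $x\mapsto|x|^r/r$. Evaluating that line at $c$ gives

$$
r\,a\,(h-c)\ \ge\ h^r-c^r\qquad(h,c\ge0). \tag{4}
$$

Explicitly, the difference between the two sides is $(h-c)^2$ for $r=2$ and $(1-a)c$ for $r=1$. The right side no longer contains $a$. Its first term is the quantity we want to bound, and its second term is the grid floor.

### 3.2 One Feasible-Gradient Bound for Both Routes

**Theorem 1 (Feasible-gradient bound).** *Let Assumption 1 hold, and let $\gamma\ge0$ and $T\ge1$. Consider an uncapped run of QAR-$\gamma$ from $\mathbf q_0\in\mathcal Q$, with either $\mathbf u_t=\nabla f(\mathbf q_t)$ and $r=2$, or $\mathbf u_t=\operatorname{sign}(\nabla f(\mathbf q_t))$ and $r=1$. Then*

$$
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\mathbb E\,\|\mathbf g_{\mathcal Q}(\mathbf q_t)\|_r^r
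&\le\frac1T\sum_{t=0}^{T-1}\mathbb E\sum_i b_{t,i}\big|(\mathbf g_{\mathcal Q}(\mathbf q_t))_i\big|^r\\
&\le\frac{r\,(f(\mathbf q_0)-f^*_{\mathcal Q})}{\eta T}+\sum_G|G|\Big(\frac{L_Gs_G}{2}\Big)^r .
\end{aligned} \tag{5}
$$

The proof is in Appendix B. Theorem 1 contains Theorem 4 of Xu et al. (2026). Their hypotheses $\|\mathbf u_t\|_\infty\le U$ and $\eta Ub_{t,i}\le s_G$ imply (2), since $a_{t,i}\le U$. The case $r=2$ gives both inequalities of their equation (10), with floor $\frac14\sum_G|G|L_G^2s_G^2$. The case $r=1$ gives their equation (11), with floor $\frac12\sum_G|G|L_Gs_G$.

**Remark 1 (Tightness).** The extremal example of Xu et al. (2026, Appendix E.2) lies at the point of tangency. Take $f(\mathbf x)=\frac L2\sum_i(x_i-s/2)^2$ and $\mathcal Q=\{-s,0,s\}^d$. A run started in $\{0,s\}^d$ stays in this set of minimizers, where every coordinate has $h=c$ and $b=1$. Equality then holds throughout (5).

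Appendix C applies the same proof to stochastic gradients.

## 4 Conclusion and Limitations

The gradient and sign bounds for QAR are the cases $r=2$ and $r=1$ of one estimate. The tangent line removes the route from the curvature cost, and the mean of the scores removes the amplifier from it. The order of the scores then gives the unweighted bound.

**Limitations.** The original proof is already elementary. What we save is its separate cases and auxiliary statements, and the saving is largest under noise. As in Xu et al. (2026), the transition probabilities must be uncapped. We do not address their Theorem 11, which measures the benefit of amplification under noise by a trajectory-dependent margin.

## Appendix A Related Work

**Random jumps on a grid.** Estimate (6) below is the smoothness bound for a realized set of jumps. It appears in Ashbrock and Powell (2020, Corollary 4.3) and Xu et al. (2026, Proposition 2). Among later works, Kim and Park (2026) study hitting times of stochastically rounded gradient descent on quadratics. Kim and Yun (2026) assign a budget of jumps to the largest updates and compare one step of that rule with stochastic rounding.

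**Updates as slopes.** Writing an update direction as a gradient or subgradient of a convex function is an established idea. It underlies dual space preconditioning (Maddison et al., 2019) and Lion-$\mathcal K$ (Chen et al., 2024), where the sign is a subgradient of the $\ell_1$ norm. Here we evaluate the corresponding supporting line at the cost of a grid jump.

**Similarly ordered sums.** Inequality (8) below is an instance of Chebyshev's sum inequality (Hardy et al., 1952, §2.17). We prove it by subtracting a constant at the single sign change. This device is classical; compare the cut criterion of Karlin and Novikoff (1963).

**Sign errors.** The stochastic sign analysis of Xu et al. follows Bernstein et al. (2018) in bounding the probability of a wrong sign. Appendix C applies Jensen's inequality to the sampled feasible gradient instead.

## Appendix B Proof of Theorem 1

*Proof.* Fix a step and omit the index $t$. For $i\in G$, put

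$$
h_i=M_i|g_i|=\big|(\mathbf g_{\mathcal Q}(\mathbf q))_i\big|,\qquad c_i=\tfrac12L_Gs_G .
$$

Thus $a_i=h_i$ if $r=2$ and $a_i=\operatorname{sign}(h_i)$ if $r=1$. A coordinate that jumps has $M_i=1$ and moves by $-s_i\operatorname{sign}(g_i)$, so Assumption 1 gives

$$
f(\mathbf q)-f(\mathbf q^+)\ \ge\ \sum_is_iJ_i\,(h_i-c_i). \tag{6}
$$

By (1) and (2), $s_iJ_i$ has conditional mean $\eta a_ib_i$. Hence, by (4),

$$
\frac r\eta\,\mathbb E\big[f(\mathbf q)-f(\mathbf q^+)\mid\mathbf q\big]
\ \ge\ \sum_ib_i\,(h_i^r-c_i^r)
\ =\ \sum_ib_ih_i^r-\sum_ic_i^r. \tag{7}
$$

The equality holds because, on each group, $c_i$ is constant and the scores have mean one. Take expectations and average over $t<T$. The left side telescopes to at most $r(f(\mathbf q_0)-f^*_{\mathcal Q})/(\eta T)$, which proves the second inequality of (5).

For the first, fix $G$ and let $\tau=\min\{h_j:j\in G,\ b_j\ge1\}$. This set is nonempty because the scores have mean one. If $b_i\ge1$, then $h_i\ge\tau$. If $b_i<1$, then $h_i<\tau$ by (3), since $a$ is a nondecreasing function of $h$. As $\sum_{i\in G}(b_i-1)=0$,

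$$
\sum_{i\in G}b_ih_i^r-\sum_{i\in G}h_i^r=\sum_{i\in G}(b_i-1)(h_i^r-\tau^r)\ \ge\ 0. \tag{8}
$$

Sum over groups, take expectations and average over $t$. $\square$

## Appendix C Stochastic Guarantees

**Assumption 2 (Gradient noise).** *The algorithm uses $\widehat{\mathbf g}_t=\nabla f(\mathbf q_t)+\boldsymbol\xi_t$, where $\mathbb E[\boldsymbol\xi_t\mid\mathbf q_t]=0$ and $\mathbb E[\xi_{t,i}^2\mid\mathbf q_t]\le\sigma_i^2/n$. The laws in (1) hold conditionally on $(\mathbf q_t,\widehat{\mathbf g}_t)$.*

For a vector $\mathbf v$, write $\mathbf v_G=(v_i)_{i\in G}$.

**Theorem 2 (Stochastic feasible-gradient bound).** *Let Assumptions 1 and 2 hold, and let $\gamma\ge0$ and $T\ge1$. Consider an uncapped run of QAR-$\gamma$ from $\mathbf q_0\in\mathcal Q$, with either $\mathbf u_t=\widehat{\mathbf g}_t$ and $r=2$, or $\mathbf u_t=\operatorname{sign}(\widehat{\mathbf g}_t)$ and $r=1$. Then*

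$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\,\|\mathbf g_{\mathcal Q}(\mathbf q_t)\|_r^r
\le\frac{r\,(f(\mathbf q_0)-f^*_{\mathcal Q})}{\eta T}+
\begin{cases}
\displaystyle\sum_i\Big(\frac{L_is_i}2+\frac{\sigma_i}{\sqrt n}\Big)^r,&\gamma=0,\\[10pt]
\displaystyle\sum_G|G|\Big(\frac{L_Gs_G}2+\frac{\|\boldsymbol\sigma_G\|_2}{\sqrt n}\Big)^r,&\gamma>0.
\end{cases} \tag{9}
$$

*Proof.* Condition on $(\mathbf q,\widehat{\mathbf g})$ and repeat Appendix B with

$$
h_i=M_i|\widehat g_i|,\qquad
c_i=\begin{cases}\frac12L_is_i+|\xi_i|,&\gamma=0,\\[2pt] \frac12L_Gs_G+\|\boldsymbol\xi_G\|_2,&\gamma>0,\end{cases}\qquad i\in G.
$$

The relation between $a_i$ and $h_i$ is unchanged. Estimate (6) holds because $g_i\operatorname{sign}(\widehat g_i)\ge|\widehat g_i|-|\xi_i|$. The equality in (7) holds because either all scores equal one or $c_i$ is constant on each group. Thus (7) and (8) give

$$
\frac r\eta\,\mathbb E\big[f(\mathbf q)-f(\mathbf q^+)\mid\mathbf q,\widehat{\mathbf g}\big]\ \ge\ \sum_ih_i^r-\sum_ic_i^r. \tag{10}
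$$

For fixed $\mathbf q$,

$$
h_i=\max\big\{0,\ \widehat g_i\,\mathbf 1\{k_i-1\in\mathcal K_i\},\ -\widehat g_i\,\mathbf 1\{k_i+1\in\mathcal K_i\}\big\}
$$

is a nonnegative convex function of $\widehat g_i$, and so is $h_i^r$. Jensen's inequality gives $\mathbb E[h_i^r\mid\mathbf q]\ge|(\mathbf g_{\mathcal Q}(\mathbf q))_i|^r$. Also $\mathbb E\,c_i^r\le(\mathbb E\,c_i^2)^{r/2}$, so the triangle inequality in $L^2$ bounds $\sum_i\mathbb E\,c_i^r$ by the last term of (9). Take expectations in (10) and telescope. $\square$

Theorem 2 implies all three bounds in Theorem 10 of Xu et al. (2026). Each of their stepsize conditions implies (2), because $b_i=1$ when $\gamma=0$ and $b_i\le|G|$ in general. The table lists the only term that changes in each bound.

| Route | Their stepsize condition | Their noise term | Term in (9) |
|---|---|---|---|
| SGD, $\gamma=0$ | $\eta\lvert\widehat g_{t,i}\rvert\le s_i$ | $2\lVert\boldsymbol\sigma\rVert_2^2/n$ | $\lVert\boldsymbol\sigma\rVert_2^2/n$ |
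| signSGD, $\gamma=0$ | $\eta\le\min_Gs_G$ | $2\lVert\boldsymbol\sigma\rVert_1/\sqrt n$ | $\lVert\boldsymbol\sigma\rVert_1/\sqrt n$ |
| signSGD, $\gamma>0$ | $\eta\le\min_G(s_G/\lvert G\rvert)$ | $2\sum_G\lvert G\rvert\,\lVert\boldsymbol\sigma_G\rVert_1/\sqrt n$ | $\sum_G\lvert G\rvert\,\lVert\boldsymbol\sigma_G\rVert_2/\sqrt n$ |
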